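# A Shared Kernel Can Hide the Best Arm: Refuting the No-Regret Conjecture for Kernel Self-Sparring

Claude

*Autonomous unpublished manuscript*

## Abstract

`KernelSelfSparring` learns from pairwise preferences by fitting one Gaussian process (GP) to the wins and losses of all arms and playing Thompson samples against each other. Sui, Zhuang, Burdick and Yue (2017) conjectured that it admits a no-regret guarantee that scales with the dimension of the kernel. We disprove the conjecture. On a fixed five-arm instance with a rank-four kernel, where their approximate linearity assumption holds and the kernel represents the target function exactly, the algorithm has linear expected regret. The same happens on a finite Bradley–Terry instance. Even with an exactly linear link, the expected regret on the same five arms is at least $T/(\ln T)^{C}$ for a constant $C$. These results hold for every noise parameter and every number of simultaneously dueled arms. The regret remains $T^{1-o(1)}$ under polylogarithmic variance inflation, and for squared exponential kernels whose lengthscale and amplitude are of order $\sqrt{\ln T}$.

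## 1 Introduction

Preference-based systems often have many more candidates than they can compare, so feedback on one candidate must inform the others. Sui et al. (2017) formalized this as multi-dueling bandits with dependent arms and proposed `KernelSelfSparring`. The algorithm places a GP prior on the probability of beating the best arm, draws several functions from the posterior, and duels their maximizers. Every win or loss becomes a regression label, regardless of the opponent.

Its authors gave an asymptotic analysis of the version with independent arms. For the kernel version they wrote: "We conjecture that it is possible to prove no-regret guarantees that scale w.r.t. the dimensionality of the kernel." The obstacle they named was the lack of an analysis of GP Thompson sampling. Such an analysis now exists (Chowdhury and Gopalan 2017), as do guarantees for other kernelized dueling algorithms (Kirschner and Krause 2021). To our knowledge, the conjecture itself has remained open. We address it through three research questions (RQs).

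**RQ1**: *Is the algorithm no-regret under the assumptions for which it was proposed?*

It is not. Suppose that a suboptimal arm takes the lead. At time $t$, Thompson sampling keeps testing each inferior arm with probability about $1/t$. The kernel combines these tests into an estimate of the best arm, which has never been played. If that estimate is low and precise enough, the probability of drawing the best arm is summable over time. We give an explicit sufficient condition for this to happen.

**RQ2**: *Does an exactly linear link restore a useful guarantee?*

With a linear link, the kernel can represent the winning probability against every opponent, and the preceding condition always fails. A second problem remains. An arm that leads for a long time mostly duels itself, so its estimated winning probability approaches $1/2$. Two arms that have each been played $N$ times therefore look equally good, and the error can persist for a time exponential in $N$.

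**RQ3**: *Do variance inflation or a strictly positive definite kernel remove the failure?*

Variance inflation increases the sample counts of the inferior arms by the same factor as the variance, so the two effects cancel. Under a smooth, strictly positive definite kernel, the failure can last for a time exponential in the squared lengthscale.

Our contributions are as follows.

- We give a condition under which the best arm is never played with positive probability. It yields linear regret on five arms, and also under Bradley–Terry preferences.
- We prove a $T/(\ln T)^C$ lower bound on a fixed instance with a linear link. This excludes every bound of order $T^{1-\varepsilon}$, even with instance-dependent constants.
- We extend the lower bounds to inflated posteriors and to squared exponential kernels.

## 2 Problem Formulation

Arm $x$ beats arm $y$ with probability $(1+\psi(x,y))/2$, where $\psi(x,y)=-\psi(y,x)\in[-1,1]$. We write $x\succ y$ if $\psi(x,y)>0$. Sui et al. (2017) assume a total order, with best arm $\star$, and *approximate linearity*: for some $\gamma>0$,

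$$\psi(x,z)-\psi(y,z)\ge\gamma\,\psi(x,y)\qquad\text{whenever }x\succ y\succ z. \tag{1}$$

Their GP models the function $f(x)=(1+\psi(x,\star))/2$.

In each round the learner fills $m\ge2$ slots with arms $x_{t,1},\dots,x_{t,m}$, which may repeat. Every pair of slots duels independently. The case $m=2$ is the ordinary dueling bandit. The regret is

$$R_T=\frac12\sum_{t=1}^T\sum_{j=1}^m\psi(\star,x_{t,j}).$$

> **Algorithm 1: `KernelSelfSparring`**
>
> **Input:** a GP prior, a noise variance $\sigma^2>0$, and $m\ge2$.
>
> After $t=0,1,2,\dots$ completed rounds:
>
> 1. Draw $m$ independent functions from the posterior, with its covariance multiplied by $\beta_t^2$.
> 2. Fill each slot with the maximizer of its function and observe the duels.
> 3. For every duel, update the GP with the data points (winner, $1$) and (loser, $0$).

The published algorithm has $\beta_t=1$. To cover variance inflation too, we take $\beta_t^2=\max\{1,\ln t\}^{\nu}$ for a fixed $\nu\ge0$.

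An *affine prior* is the law of $x\mapsto w_0+w^\top x$, where $(w_0,w)$ is any nondegenerate Gaussian vector. An example is the zero-mean GP with kernel $1+x^\top y$.

Our main instances use five arms in $\mathbb R^3$ and the utility $u(x)=0.05x_1-0.3x_2-0.4x_3$.

| Arm | $\star$ | $o$ | $a$ | $e_1$ | $e_2$ |
|---|---|---|---|---|---|
| Features | $(12,\frac12,\frac12)$ | $(0,0,0)$ | $(-1,0,0)$ | $(0,1,0)$ | $(0,0,1)$ |
| Utility | $0.25$ | $0$ | $-0.05$ | $-0.3$ | $-0.4$ |

They satisfy the affine relation

$$\star=12\,o-12\,a+\tfrac12e_1+\tfrac12e_2. \tag{2}$$

- The **linear instance** has $\psi(x,y)=u(x)-u(y)$.
- The **attenuated instance** is identical, except that $\psi(o,a)=-\psi(a,o)=0.005$.

In both instances $f$ is affine, and each slot not occupied by $\star$ costs at least $1/8$. Both satisfy (1) with $\gamma=1$. Indeed, $o$ and $a$ are adjacent in the order, so $\psi(o,a)$ appears in (1) only as $\psi(y,z)$ or $\psi(x,y)$, and lowering it preserves the inequality.

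## 3 Method

We first describe the posterior while $\star$ is unplayed. We then identify states in which it stays unplayed. All proofs are in Appendix B.

### 3.1 Pooled Scores

Let $B$ be the set of arms other than $\star$. Suppose that they are affinely independent and that $\star=\sum_{i\in B}c_i\,i$ with $\sum_ic_i=1$. For a sampled function $F$, put $\theta_x=2F(x)-1$. Under an affine prior, $\theta_\star=\sum_{i\in B}c_i\theta_i$.

Count a win as $+1$ and a loss as $-1$. The *score* of a slot is the average of its $m-1$ results. Let $n_i$ be the number of slots that arm $i$ has occupied, $S_i$ their total score, and $\hat\theta_i=S_i/n_i$. While $\star$ is unplayed, the GP likelihood is proportional to

$$\prod_{i\in B}\exp\Big(-\frac{n_i(\theta_i-\hat\theta_i)^2}{2s^2}\Big),\qquad s^2=\frac{4\sigma^2}{m-1}. \tag{3}$$

Partition $B$ into a set $H$ of one or two *leaders* and a set $D$ of *decoys*, where every leader beats every decoy. For $i\in D$, let

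$$g_i^-=\min_{h\in H}\psi(h,i),\qquad g_i^+=\max_{h\in H}\psi(h,i).$$

Define

$$M=\sum_{i\in D}\min\{c_ig_i^-,\,c_ig_i^+\},\qquad V=\sum_{i\in D}(c_ig_i^+)^2.$$

We call $H$ **trapping** if $M>\sqrt V$.

To interpret the condition, take one leader and $\nu=0$, and write $g_i=g_i^\pm$. The leader has mean score near zero. Decoy $i$ has mean score near $-g_i$ and about $2s^2\ln t/g_i^2$ samples. Hence $\theta_\star$ has mean near $-M$ and variance near $V/(2\ln t)$. It exceeds the leader's value with probability about $t^{-M^2/V}$, which is summable when $M>\sqrt V$.

### 3.2 One Leader: Linear Regret

**Theorem 3.1.** *In the setting of Section 3.1, suppose that $\{h\}$ is trapping and $\psi(h,i)<1$ for every decoy $i$. For every affine prior, $m\ge2$, $\sigma>0$ and $\nu\ge0$, there is $p_0>0$ such that Algorithm 1 never plays $\star$ with probability at least $p_0$. For $\nu=0$, suitable affine priors make $p_0$ arbitrarily close to one.*

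**Corollary 3.2.** *For every affine prior and all $m$, $\sigma$ and $\nu$ as above:*

1. *On the attenuated instance, $\mathbb E R_T\ge p_0mT/8$ for all $T$.*
2. *There is a finite Bradley–Terry instance satisfying (1), in which both the utility and $f$ are affine, such that $\mathbb ER_T=\Omega(T)$.*

Algorithms that ignore the features, such as RUCB (Zoghi et al. 2014), have logarithmic regret on these instances.

> **Insights on RQ1**: *The conjecture is false. The GP is meant to represent winning probabilities against the best arm, but its data measure winning probabilities against the current leader. Extrapolating from these data can exclude the best arm permanently.*

### 3.3 Two Leaders: Almost Linear Regret with a Linear Link

With a linear link and an affine utility, a single leader $h$ has $M=-\psi(\star,h)<0$, so Theorem 3.1 cannot apply. In the linear instance, however, the pair $H=\{o,a\}$ is trapping, with $M=0.3$ and $\sqrt V=0.25$.

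**Theorem 3.3.** *Consider the linear instance. For every affine prior, $m\ge2$, $\sigma>0$ and $\nu\ge0$, there is a constant $C$ such that, for all sufficiently large $T$,*

$$\mathbb P(\star\text{ is not played in the first }T\text{ rounds})\ge\exp\big(-C(\ln\ln T)^{1+\nu}\big).$$

*In particular, the published algorithm satisfies $\mathbb ER_T\ge mT/(8(\ln T)^C)$.*

For $\nu=0$, the proof has three stages.

1. With probability polynomially small in $N$, arm $a$ leads for $N$ rounds.
2. Arm $o$ then recovers and is also played $N$ times.
3. For the next $e^{\Omega(N)}$ rounds, both arms have mean score near zero. The model therefore misses the contribution of $12(o-a)$ in (2), which is what makes $\star$ the best arm.

Taking $N$ of order $\ln T$ gives the bound.

> **Insights on RQ2**: *Representing every winning probability exactly is not enough. Pooling results across opponents erases the difference between successive leaders, and the kernel transfers that error to other arms.*

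### 3.4 Variance Inflation and Smooth Kernels

The preceding results already allow every $\nu\ge0$. For a strictly positive definite example, consider

$$k_\ell(x,y)=\ell^2\exp\big(-\|x-y\|^2/(2\ell^2)\big).$$

The amplitude keeps the prior variance of each partial derivative equal to one.

**Theorem 3.4.** *Fix $m$ and $\sigma$, let $\nu=0$, and use the zero-mean prior with kernel $k_\ell$. There are constants $C,p_0>0$ such that, for all sufficiently large $T$ and all $\ell\ge C\sqrt{\ln T}$:*

- *on the attenuated instance, $\mathbb ER_T\ge p_0T$;*
- *on the linear instance, $\mathbb ER_T\ge T/(\ln T)^C$.*

*The norm of $f$ in the reproducing kernel Hilbert space (RKHS) of $k_\ell$ on the five arms is bounded independently of $\ell$.*

> **Insights on RQ3**: *Polylogarithmic inflation leaves the regret at $T^{1-o(1)}$. Strict positive definiteness does not give a bound of order $T^{1-\varepsilon}$ with polynomial dependence on the number of arms, the RKHS norm and the kernel parameters.*

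## 4 Conclusions

`KernelSelfSparring` is not a no-regret algorithm under its original assumptions, and a linear link still permits almost linear regret. In both cases the update discards the identity of the opponent, and the kernel extrapolates the resulting bias to an unplayed arm. A general guarantee in terms of kernel dimension requires a change to the algorithm.

## References

- Agrawal, S.; and Goyal, N. 2013. Thompson sampling for contextual bandits with linear payoffs. *ICML*.
- Ailon, N.; Karnin, Z.; and Joachims, T. 2014. Reducing dueling bandits to cardinal bandits. *ICML*.
- Chowdhury, S. R.; and Gopalan, A. 2017. On kernelized multi-armed bandits. *ICML*.
- Fan, L.; and Glynn, P. W. 2021. The fragility of optimized bandit algorithms. arXiv preprint.
- Hamidi, N.; and Bayati, M. 2020. On frequentist regret of linear Thompson sampling. arXiv preprint.
- Kirschner, J.; and Krause, A. 2021. Bias-robust Bayesian optimization via dueling bandits. *ICML*.
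- Lai, T. L.; and Robbins, H. 1985. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*.
- Lattimore, T.; and Szepesvári, C. 2017. The end of optimism? An asymptotic analysis of finite-armed linear bandits. *AISTATS*.
- Sui, Y.; Zhuang, V.; Burdick, J. W.; and Yue, Y. 2017. Multi-dueling bandits with dependent arms. *UAI*. arXiv:1705.00253.
- Zimmert, J.; and Seldin, Y. 2021. Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits. *JMLR*.
- Zoghi, M.; Whiteson, S.; Munos, R.; and de Rijke, M. 2014. Relative upper confidence bound for the K-armed dueling bandit problem. *ICML*.

## A Related Work

**Sparring.** Ailon et al. (2014) proposed playing two bandit algorithms against each other, and Sui et al. (2017) replaced them with one shared posterior. Zimmert and Seldin (2021) proved logarithmic regret for sparring with Tsallis-INF under a linear link. They also observed experimentally that UCB and Thompson sampling can have almost linear regret when the environment shifts all rewards over time. Our environments are stationary, and the shifts are produced by the algorithm itself.

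**Kernelized dueling.** Kirschner and Krause (2021) regress on the difference between the two compared arms and prove sublinear regret for information-directed sampling. Their estimator keeps the opponent's identity, and our results do not apply to it.

**Limits of Thompson sampling.** Frequentist analyses of linear and kernelized Thompson sampling inflate the posterior variance (Agrawal and Goyal 2013; Chowdhury and Gopalan 2017). Hamidi and Bayati (2020) showed that, without inflation, the regret can be linear for a time exponential in the dimension. Our affine examples have fixed dimension, apply at all large horizons, and survive inflation.

Two ideas in our proofs have clear precedents. Lattimore and Szepesvári (2017) used the fact that optimistic methods sample each inferior arm only as often as its own gap requires to prove their asymptotic suboptimality. The change of measure in Appendix B.4 follows Lai and Robbins (1985), in the form that Fan and Glynn (2021) use to bound regret tails from below.

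## B Theoretical Analysis

We first bound the probability of drawing each arm in one round. We then show that trapped states persist, and finally show how they are reached. "Time $t$" refers to the state after $t$ rounds.

To cover all the theorems together, we assume only the following while $\star$ is unplayed.

- **(P1)** The prior density $\pi$ of $\theta=(\theta_i)_{i\in B}$ is Gaussian. For some $C_0\ge1$, it satisfies $\pi\ge1/C_0$ on $[-2,2]^B$ and $\pi(\theta)\le C_0e^{-\|\theta\|^2/C_0}$ everywhere.
- **(P2)** The slots are conditionally i.i.d. Each uses $\theta_\star=\sum_ic_i\theta_i+\zeta$, where $\zeta$ may be random and $|\zeta|\le\zeta_0$.

Affine priors satisfy both conditions with $\zeta=0$. All constants below depend on the prior only through $C_0$.

**Lemma B.1.** *Suppose that $\star$ is unplayed and $n_i\ge\beta_t^2$ for all $i\in B$. Let $\Pi_t$ be the sampling law of $\theta$, and let*

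$$Q_t=\bigotimes_{i\in B}\mathcal N\big(\hat\theta_i,\,s^2\beta_t^2/n_i\big).$$

*There is a constant $C_1$ such that $\Pi_t\le C_1Q_t$ everywhere and $\Pi_t\ge Q_t/C_1$ on $[-2,2]^B$.*

*Proof.* By (3), $d\Pi_t/dQ_t$ is proportional to $\pi^{1/\beta_t^2}$. This function is at most $C_0$ everywhere and at least $1/C_0$ on the box. Each factor of $Q_t$ has mean in $[-1,1]$ and variance at most $s^2$, so the box has $Q_t$-probability bounded below. The normalizing constant is therefore bounded above and away from zero. ∎

### B.1 Drawing Probabilities

Fix a trapping set $H$, a number $\rho\in(V/M^2,1)$, and a sufficiently small $\delta\in(0,1/5]$. Assume $\zeta_0\le\delta$. Put

$$L(t)=(\ln t)^{1+\nu},\qquad \kappa_i=\frac{2s^2\rho}{(g_i^+)^2},\qquad \bar\kappa_i=\frac{8s^2}{(g_i^-)^2},$$

$$\bar\kappa=\sum_{i\in D}\bar\kappa_i,\qquad A=\max\{4\bar\kappa/\delta,\ 600s^2/\delta^2\}.$$

Let $n_H=\min_{h\in H}n_h$ and $n_D=\sum_{i\in D}n_i$.

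If $H=\{h,h'\}$, let $W$ be the number of wins minus losses of $h$ against $h'$, divided by $m-1$. If $H=\{h\}$, let $W=0$. A duel between two copies of an arm contributes zero to its total score. Hence, while $\star$ is unplayed,

$$|S_h-W|\le n_D,\qquad |S_{h'}+W|\le n_D. \tag{4}$$

The state at time $t$ is **good** if $\star$ is unplayed and:

- **(G1)** $-g_i^+-\delta\le\hat\theta_i\le-g_i^-+\delta$ for all $i\in D$;
- **(G2)** $\kappa_iL(t)\le n_i\le\bar\kappa_iL(t)$ for all $i\in D$;
- **(G3)** $|W|\le\delta n_H$.

The leaders are **heavy** at time $t$ if $n_H\ge AL(t)$. Let $p_t(x)$ be the conditional probability that a given slot in the next round draws $x$.

**Lemma B.2.** *There is $\varepsilon\in(0,1)$ such that, for all large $t$, every good state with heavy leaders satisfies the following.*

*(a) $p_t(\star)\le t^{-1-\varepsilon}$.*

*(b) Every decoy has $p_t(i)\le t^{-\varepsilon}$. If $n_i\ge\frac34\bar\kappa_iL(t)$, then $p_t(i)\le t^{-2}$.*

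*(c) A decoy with $n_i\le\kappa_iL(4t)$ has $p_t(i)\ge t^{-1+\varepsilon}$.*

*(d) If $|W|\ge\delta n_H/2$, the leader with fewer wins against the other has drawing probability at most $t^{-2}$.*

*Proof.* By Lemma B.1 we may calculate under $Q_t$, since constant factors are absorbed by the slack in the exponents. Constants in $O(\delta)$ depend only on the $c_i$ and $g_i^\pm$.

Heaviness and (G2) give $n_D\le\delta n_H/4$. By (4) and (G3), each leader has $|\hat\theta_h|\le2\delta$. The choice of $A$ gives

$$Q_t\big(|\theta_h-\hat\theta_h|>\delta/10\big)\le2t^{-3}.$$

For the upper bounds we discard these events, so that $|\theta_h|\le3\delta$.

(a) Drawing $\star$ then requires $\sum_{i\in D}c_i\theta_i\ge-O(\delta)$. This sum is Gaussian, with mean at most $-M+O(\delta)$ and variance at most $V/(2\rho\ln t)$. The probability is therefore at most

$$t^{-\rho(M-O(\delta))^2/V}.$$

Since $\rho M^2/V>1$, the claim follows for small $\delta$.

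(b) Drawing $i$ requires $\theta_i\ge-3\delta$. This has probability at most

$$\exp\Big(-\frac{n_i(g_i^--4\delta)^2}{2s^2\beta_t^2}\Big).$$

By (G2), this is at most a fixed negative power of $t$. If $n_i\ge\frac34\bar\kappa_iL(t)$, it is at most $t^{-3+O(\delta)}$.

(c) Consider the event that $\theta_i\in[4\delta,5\delta]$ and every other coordinate is within $\delta$ of its mean. It lies in $[-2,2]^B$. On this event the leaders have values at most $3\delta$, and the other decoys have negative values. Moreover,

$$\theta_\star\le-M+|c_i|g_i^++O(\delta)\le-(M-\sqrt V)+O(\delta)<0.$$

Thus $i$ is drawn. For large $t$, the event has $Q_t$-probability at least

$$\frac12\exp\Big(-\frac{n_i(g_i^++6\delta)^2}{2s^2\beta_t^2}\Big)\ge t^{-\rho-O(\delta)-o(1)}.$$

The claim follows because $\rho<1$.

(d) By symmetry, suppose that $W\ge\delta n_H/2$. Then (4) gives $S_h\ge\delta n_H/4$ and $S_{h'}\le-\delta n_H/4$. One of the two counts equals $n_H$, so $\hat\theta_h-\hat\theta_{h'}\ge\delta/4$. Outside the discarded events, $\theta_h>\theta_{h'}$. ∎

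### B.2 Persistence of Good States

**Lemma B.3.** *Suppose that the state at time $t_0$ is good, that (G1) holds with $\delta/2$ in place of $\delta$, and that $n_i\ge\kappa_iL(2t_0)$ for all $i\in D$. Let $t_1\in[t_0,\infty]$ be the first time from $t_0$ on at which the leaders are not heavy. With conditional probability $1-o(1)$ as $t_0\to\infty$, uniformly over such initial states, the state is good at every finite time in $[t_0,t_1]$.*

*Proof.* Let $\tau$ be the first time from $t_0$ on at which the state is not good or the leaders are not heavy. Lemma B.2 applies at all times in $[t_0,\tau)$. It suffices to show that, outside an event of probability $o(1)$, the state at time $\tau$ is good whenever $\tau<\infty$.

*Unlikely draws.* Exclude all draws, made from times in $[t_0,\tau)$, that Lemma B.2 bounds by $t^{-1-\varepsilon}$ or $t^{-2}$. Their total probability is $o(1)$. In particular, $\star$ remains unplayed.

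A decoy can now be drawn only when $n_i<\frac34\bar\kappa_iL(t)$. Its count grows by at most $m$ in a round, so the upper bound in (G2) is preserved.

Similarly, $W$ changes by at most $m$ in a round, and only if both leaders are drawn. This now requires $|W|<\delta n_H/2$. Since $n_H$ is large and nondecreasing, (G3) is preserved.

*Lower bound in (G2).* Let $r_j=2^jt_0$. We claim that $n_i\ge\kappa_iL(2r_j)$ at every time $r_j\le\tau$. This holds for $j=0$.

Suppose that it fails at time $r_{j+1}\le\tau$. Then Lemma B.2(c) applied in each of the preceding $r_j$ rounds, but the first slot drew $i$ fewer than $\kappa_iL(4r_j)$ times. By stochastic domination and a Chernoff bound, this has probability at most

$$\mathbb P\Big(\operatorname{Bin}\big(r_j,(2r_j)^{\varepsilon-1}\big)<\kappa_iL(4r_j)\Big)\le e^{-r_j^\varepsilon/16}$$

for large $t_0$. These probabilities sum to $o(1)$. Applying the claim with $r_j\le\tau<2r_j$ gives $n_i\ge\kappa_iL(\tau)$.

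*Condition (G1).* Fix a decoy $i$. In the round following a time $t<\tau$, let $J_t$ be its number of slots and $X_t$ their total score. Put

$$\mu_t=\sum_xp_t(x)\psi(i,x).$$

By Lemma B.2(a) and (b), arms outside $H$ have total probability $o(1)$. Thus $\mu_t$ is within $\delta/4$ of $[-g_i^+,-g_i^-]$.

Because the slots are independent, $Y_t=X_t-\mu_tJ_t$ has conditional mean zero. It vanishes when $J_t=0$, so it also has mean zero given $J_t\ge1$. Moreover, $|Y_t|\le2m$. By Hoeffding's lemma, the processes

$$\exp\Big(\pm\lambda\sum_tY_t-2\lambda^2m^2\sum_t\mathbf 1\{J_t\ge1\}\Big),$$

started at $t_0$ and stopped at $\tau$, are supermartingales.

Take $\lambda=\delta/(8m^2)$, and let $n_i^0$ be the count at time $t_0$. By Ville's maximal inequality, $|\sum_tY_t|\le\delta n_i/4$ at all times up to $\tau$, except with probability

$$2\exp\big(-\delta^2n_i^0/(32m^2)\big)=o(1).$$

Finally, $\hat\theta_i$ is a weighted average of its initial value and the $\mu_t$, plus $\sum_tY_t/n_i$. Hence (G1) holds at time $\tau$. ∎

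### B.3 One Leader: Proofs of Theorem 3.1 and Corollary 3.2

**Lemma B.4.** *Suppose that $H=\{h\}$ is trapping and $g_i=\psi(h,i)<1$ for every decoy. There are $t_0$ and $p_0>0$ such that, with probability at least $p_0$, the state is good and $n_h\ge t$ at every time $t\ge t_0$.*

*Proof.* Fix a large $t_0$ and prescribe the first $t_0$ rounds as follows.

- Each decoy $i$ occupies the first slot for $\lceil\kappa_iL(2t_0)\rceil$ rounds, with $h$ in the other slots.
- In each such round, $i$ wins all its duels or loses all of them. The proportions are chosen so that $|\hat\theta_i+g_i|\le2/n_i\le\delta/2$ at the end.
- In the remaining rounds, $h$ occupies every slot.

The resulting state satisfies the hypotheses of Lemma B.3.

We check that this history has probability bounded below. Every arm of $B$ is drawn throughout some fixed open subset of $[-2,2]^B$. For $h$, use a neighborhood of the point with $\theta_h=0$ and $\theta_j=-g_j$ for all decoys. For decoy $i$, move the $i$th coordinate of that point into $(4\delta,5\delta)$, as in Lemma B.2(c). By (P1) and (3), the sampling density is bounded below on the box during these finitely many rounds. Each prescribed duel outcome also has positive probability.

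In a good state at a time $t\ge t_0$,

$$n_h=mt-n_D\ge t\ge AL(t).$$

The leader is therefore heavy whenever the state is good. On the event of Lemma B.3 this forces $t_1=\infty$. ∎

**Proof of Theorem 3.1.** The first assertion follows from Lemma B.4. For the second, let $\nu=0$ and use the posterior after the prescribed history as the prior. It is again an affine prior. Running the algorithm from it is the same as continuing that history, so $\star$ is never played with probability $1-o(1)$ as $t_0\to\infty$. ∎

**Proof of Corollary 3.2.** In the attenuated instance, take $H=\{o\}$. By (2),

$$M=-0.06+0.15+0.2=0.29,\qquad V=0.06^2+0.15^2+0.2^2=0.0661<M^2.$$

Theorem 3.1 gives part 1.

For part 2, let $x$ beat $y$ with probability $2^{u(x)}/(2^{u(x)}+2^{u(y)})$. Put $J=40000$. Place the leader at the origin of $\mathbb R^{3J}$, with utility $0$. The decoys are the standard basis vectors, in three groups of size $J$. Place $\star$ at the vector $(c_i)_{i\in D}$ and give it utility $1$, with the following values.

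| Group | $u(i)$ | $f(i)$ | $g_i$ | $Jc_i$ |
|---|---|---|---|---|
| 1 | $-1$ | $1/5$ | $1/3$ | $-95/2$ |
| 2 | $-2$ | $1/9$ | $3/5$ | $195/4$ |
| 3 | $-3$ | $1/17$ | $7/9$ | $-17$ |

The leader has $f=1/3$, and

$$\sum_{i\in D}c_iu(i)=1,\qquad \sum_{i\in D}c_i\big(f(i)-\tfrac13\big)=\tfrac16=f(\star)-\tfrac13. \tag{5}$$

Thus both $u$ and $f$ are affine on the arms. Also, $M=7/36$ and $V<1282/J<M^2$.

To obtain a strict total order, perturb the decoy utilities slightly. The two linear equations (5) in the coefficients have rank two, so a small change of the $c_i$ restores them while preserving $M>\sqrt V$. The link is strictly increasing and there are finitely many arms, so (1) holds for some $\gamma>0$. Theorem 3.1 applies. ∎

### B.4 Two Leaders: Proof of Theorem 3.3

Use $H=\{o,a\}$, $D=\{e_1,e_2\}$ and $\rho=0.9$. This is permitted because $V/M^2=25/36$. Fix the corresponding $\delta$, $A$, $\kappa_i$ and $\bar\kappa$, and let $W$ count in favor of $o$.

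Put $b=405^{1+\nu}$, so that $L(t)\le bL(N)$ for $N\le t\le N^{405}$. Fix $\eta>0$ such that

$$\eta\le\delta/10,\qquad \eta b\bar\kappa\le s^2,\qquad 1.8s^2/\eta^2\ge bA. \tag{6}$$

Finally, set $N=\lceil AL(T)\rceil$ and $\Lambda=s^2L(N)$. All $o(1)$ terms refer to $T\to\infty$.

**Stage 1: arm $a$ leads for $N$ rounds.** Define auxiliary preferences $\psi'$ that agree with $\psi$, except that $\psi'(a,o)=-\psi'(o,a)=\eta$. Under $\psi'$, the single leader $a$ has

$$M'=0.3+12\eta,\qquad V'=0.04625+144\eta^2<0.9M'^2.$$

Apply Lemma B.4 to $\psi'$, with $\rho=0.9$ and a sufficiently small tolerance $\delta'\le\min\{\delta/2,\eta\}$. We require $\zeta_0\le\delta'$.

Let $E$ be the event that the state at time $N$ is good for this auxiliary problem and $n_a\ge N$. Under $\psi'$, its probability is at least a constant $p_0>0$. On $E$,

$$1.8\Lambda/\eta^2\le n_o\le8\Lambda/\eta^2,\qquad |S_o|\le2\eta n_o\le16\Lambda/\eta. \tag{7}$$

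The two environments differ only in duels between $a$ and $o$. On $E$ there are at most $8(m-1)\Lambda/\eta^2$ such duels. Each outcome has probability at least $0.4$ under $\psi$ and at most $1$ under $\psi'$. Comparing the likelihoods of the histories in $E$ gives, in the true environment,

$$\mathbb P(E)\ge p_0\,(0.4)^{8(m-1)\Lambda/\eta^2}\ge\exp\big(-C'(\ln\ln T)^{1+\nu}\big) \tag{8}$$

for a constant $C'$.

Condition on any history in $E$. We verify the hypotheses of Lemma B.3 for $H=\{o,a\}$ at time $N$.

For $i\in\{e_1,e_2\}$, the auxiliary gap is $g_i^-$, which is strictly smaller than $g_i^+$. Therefore $|\hat\theta_i+g_i^-|\le\delta/2$ and, for large $N$,

$$\kappa_iL(2N)\le\frac{1.8s^2}{(g_i^-)^2}L(N)\le n_i\le\bar\kappa_iL(N).$$

We also have $n_H=n_o$. By (4), (6) and (7),

$$|W|\le17\Lambda/\eta\le\delta n_H.$$

Thus Lemma B.3 applies. With probability $1-o(1)$, the state stays good until the leaders cease to be heavy. Counts never decrease, so (6) and (7) guarantee heaviness throughout $[N,N^{405}]$.

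**Stage 2: arm $o$ is played $N$ times.** The results of $o$ in its subsequent duels against $a$ are i.i.d. with positive mean. Their partial sums have an almost surely finite minimum. Since $\Lambda\to\infty$, with probability $1-o(1)$ we have $W\ge-18\Lambda/\eta$ at all later times.

Consider a good state at a time $t\in[N,N^{405}]$ that satisfies this inequality. By (6), $n_D\le\Lambda/\eta$. Hence (4) gives

$$S_o\ge-19\Lambda/\eta,\qquad S_a\le19\Lambda/\eta.$$

Both counts are at least $1.8\Lambda/\eta^2$. Under $Q_t$, the mean of $\theta_o$ is therefore at most $z$ standard deviations below zero, and the mean of $\theta_a$ is at most $z$ standard deviations above zero, where

$$z^2=\frac{(19\Lambda/\eta)^2}{s^2\beta_N^2\cdot1.8\Lambda/\eta^2}\le201\ln N.$$

Both means have absolute value at most $2\delta$, and both standard deviations are at most $\delta$ for large $N$. The interval of length one standard deviation immediately above $\max\{0,\hat\theta_o\}$ thus lies in $(0,3\delta]$. Its probability is at least

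$$(2\pi)^{-1/2}e^{-(z+1)^2/2}=\Omega(N^{-201}).$$

Symmetrically, $\theta_a\in[-3\delta,0)$ with probability $\Omega(N^{-201})$.

If, in addition, both decoys are within $\delta$ of their means, then their values are negative and $\theta_\star\le-M+O(\delta)<0$. In that case $o$ is drawn. Lemma B.1 gives

$$p_t(o)=\Omega(N^{-402}).$$

Over $N^{405}-N$ rounds, a binomial variable with this success probability has mean $\Omega(N^3)$. Stochastic domination, stopped if either preceding high-probability event fails, shows that $n_o\ge N$ at time $N^{405}$ with probability $1-o(1)$.

**Stage 3: the leaders remain heavy.** From time $N^{405}$ on, we have $n_H\ge N\ge AL(T)$. The leaders are therefore heavy at every time in $[N,T]$. On the event of Lemma B.3, the state is good at time $T$, so $\star$ is unplayed.

Given $E$, this happens with probability $1-o(1)$. Combining it with (8) proves the probability bound. On this event $R_T\ge mT/8$. ∎

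### B.5 Squared Exponential Kernels: Proof of Theorem 3.4

In this proof, $C$ denotes constants independent of $\ell$ and $T$. On the five arms,

$$k_\ell(x,y)=\ell^2-\tfrac12\|x-y\|^2+O(\ell^{-2}).$$

For a prior draw $F$, put $\xi=F(o)/\ell$ and $d_x=F(x)-F(o)$. Then

$$\operatorname{Var}\xi=1,\qquad \operatorname{Cov}(\xi,d_x)=O(\ell^{-1}),\qquad \operatorname{Cov}(d_x,d_y)=x^\top y+O(\ell^{-2}).$$

In particular, $(\xi,d_a,d_{e_1},d_{e_2})$ converges in law to $\mathcal N(0,I_4)$ as $\ell\to\infty$.

**Condition (P1).** In the limit, $d_x=w^\top x$ with $w\sim\mathcal N(0,I_3)$. Arm $o$ is the unique maximizer for $w$ near $(1,-20,-20)$. Thus, with probability bounded below, every slot in the first round contains $o$.

The prior precision of $(F(o),d_a,d_{e_1},d_{e_2})$ converges to $\operatorname{diag}(0,1,1,1)$. Such a first round adds $m(m-1)/\sigma^2$ to its first diagonal entry. The resulting posterior of $\theta$ therefore converges to a nondegenerate Gaussian, and it satisfies (P1) with one constant $C_0$ for all large $\ell$. We condition on this round, treat the posterior as the prior, and restart the counts.

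**Condition (P2).** By (2), the residual

$$\zeta=\theta_\star-\sum_ic_i\theta_i=2\Big(d_\star-\sum_ic_id_i\Big)$$

has mean zero and variance $O(\ell^{-2})$ under the original prior. Its regression coefficients on $(\xi,d_a,d_{e_1},d_{e_2})$ are consequently $O(\ell^{-1})$. Given $\theta$, it is Gaussian with variance $O(\ell^{-2})$ and mean at most $C(1+\|\theta\|_\infty)/\ell$ in absolute value. Observations on $B$ do not change this conditional law.

While $\star$ is unplayed, $\theta$ has uniformly sub-Gaussian posterior tails. To see this, normalize each factor of (3) with $n_i\ge1$ to a Gaussian density $q_i$, which has mean in $[-1,1]$ and variance at most $s^2$. As in Lemma B.1, (P1) bounds the posterior density by

$$C\prod_{i:\,n_i\ge1}q_i(\theta_i)\prod_{i:\,n_i=0}e^{-\theta_i^2/C_0}.$$

Fix $\zeta_0>0$ small enough for Appendices B.3 and B.4. Each draw then has $|\zeta|>\zeta_0$ with probability at most $Ce^{-\ell^2/C}$.

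Couple the algorithm with a version that clips $\zeta$ to $[-\zeta_0,\zeta_0]$. The clipped version satisfies (P1) and (P2), so it avoids $\star$ for $T$ rounds with the probabilities proved above. Until $\star$ is played, the coupling fails with probability at most $CmTe^{-\ell^2/C}$. This is at most $1/T$ when $\ell$ exceeds a sufficiently large multiple of $\sqrt{\ln T}$. Both regret bounds follow.

**The RKHS norm.** For a multi-index $\alpha$, the function $x^\alpha e^{-\|x\|^2/(2\ell^2)}$ has norm $\ell^{|\alpha|-1}\sqrt{\alpha!}$ in the RKHS of $k_\ell$. On the five arms,

$$f(x)e^{\|x\|^2/(2\ell^2)}=f(x)+O(\ell^{-2}).$$

The monomial $x_2x_3$ vanishes on $B$ but not at $\star$. These five values are therefore interpolated by an affine function with bounded coefficients plus $O(\ell^{-2})\,x_2x_3$. Multiplying back by $e^{-\|x\|^2/(2\ell^2)}$ gives an extension of $f$ with norm $O(1)$. ∎

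## C Limitations

The lower bounds are asymptotic and their constants are not optimized. For standard priors, the failure probabilities that we prove can be extremely small, so the results are compatible with the good empirical performance reported by Sui et al. (2017).

Theorem 3.3 excludes every polynomial improvement over linear regret, but it does not decide whether the regret on the linear instance is $o(T)$. Theorem 3.4 lets the kernel parameters grow with the horizon, and it does not determine the limiting behavior for one fixed strictly positive definite kernel.

We analyze all-pairs feedback and the published update, which records duels between copies of the same arm. Other feedback mechanisms, and variants that discard such duels, need a separate analysis.
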